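# An Exact Mean-Delay Threshold for V2I-Based Platooning with a Common In-Order Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a linear vehicle platoon controlled by roadside units (RSUs) over vehicle-to-infrastructure (V2I) links. All followers share one time-varying delay and execute their commands in order. Only the integral of the delay is constrained, through a mean $\bar\tau$ and a burst allowance $\Sigma\ge\bar\tau^2/2$. We prove that, across any time window, such a delay acts on a first-order feedback loop exactly like a sampling pattern with no larger mean delay. We then treat the control law of Wang et al., with total velocity gain $\eta$ and predecessor velocity gain $K_v$. Position gains that give plant and string stability under every such delay exist if and only if $(\eta+K_v)\bar\tau<1$. The safe interval of small position gains shrinks exponentially in $\Sigma$, and we find the exact exponent. These results give a sufficient bound on the handover frequency. The common delay is essential: with zero base latency and small position gains, one sufficiently long and suitably staggered interruption per vehicle causes exponential amplification.

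## I. Introduction

A platoon controller must restore the formation after a disturbance (plant stability) and keep the disturbance from growing along the vehicles (string stability). Delay limits both. In the classical car-following model with gain $K$ and constant delay $\tau$, string stability holds exactly when $K\tau\le1/2$ [2].

Wang et al. [1] place the controller at an RSU that serves all vehicles at once, so that every follower sees the same delay. They derive gain regions for a constant delay, and they bound the platoon's velocity in terms of an allowable handover frequency. That frequency is a free input, unconnected to their stability analysis. A handover that is not seamless, however, makes the delay large for a short time. This suggests a question about their architecture: *does sharing the delay allow the platoon to be designed for its mean rather than its peak?*

Deterministic studies of networked platoons typically bound the largest delay and transmission interval [3], [4]. Stochastic studies allow occasional large delays, but they assume a probabilistic model and give conditions on moments [5], [6]. For the scalar equation $\dot y(t)=-ay(t-\tau(t))$ with $a>0$, Myshkis's sharp condition $a\sup\tau<3/2$ also uses the peak; see [7], [8]. A sharp mean-delay criterion is known for time-invariant distributed delays [9]. Averaging applies to rapidly varying periodic delays [10], [11], and trajectory-based methods give sufficient conditions for more general ones [12]. To our knowledge, no sharp criterion in terms of the time average of a varying delay was available, even for the scalar equation.

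The contributions, all for linear models with in-order execution, are as follows.

- **Equivalence of Delay and Sampling:** The response of a first-order delayed loop, as a function of its gain, has only positive real zeros. This gives a mean-delay counterpart of Myshkis's theorem with sharp constant $1$, and it extends the criterion of [2] to every common delay profile.
- **Mean-Delay Threshold for the V2I Law:** We give an explicit sufficient gain region for the law of [1]. Its condition $(\eta+K_v)\bar\tau<1$ is also necessary for stability over the whole delay class, provided $\Sigma\ge\bar\tau^2/2$.
- **Cost of Bursts:** For large $\Sigma$, we determine the safe interval of small position gains up to a factor polynomial in $\Sigma$.
- **Handover:** We derive a sufficient handover frequency bound when all vehicles are interrupted together. We show that the guarantee can fail when they are interrupted in turn.

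Section II gives the model and Section III the stability results. Section IV treats handover, Section V evaluates the bounds, and Section VI concludes. The longer proofs are in the appendices.

## II. System Descriptions

The platoon has a leader $0$ and followers $i=1,\dots,M$, with $\dot x_i=v_i$. Each follower obeys $\dot v_i=u_i+d_i$, where $d_i$ is a disturbance. Let $h$ be the time headway, $l$ the standstill distance and $v_o$ the target velocity. The spacing error is $e_i=x_i-x_{i-1}+hv_o+l$. As in [1], the RSU computes

$$
\begin{aligned}
q_i={}&-K_x(x_i-x_{i-1}+hv_i+l)-K_v(v_i-v_{i-1})\\
&-K_{v_o}(v_i-v_o)-K_{x_o}(x_i-x_0+ihv_o+il)
\end{aligned}\tag{1}
$$

with positive gains. Follower $i$ applies $u_i(t)=q_i(g(t))$, where $g(t)=t-\tau(t)$ is the time stamp of the data in use. Thus $\tau(t)\ge0$ is the age of information [15] at the actuators.

Actuators discard commands older than the current one, so **$g$ is nondecreasing** on $\mathbb R$ throughout. This covers latency, sampling, and packet loss or outage with the last command held. For $\bar\tau>0$ and $\Sigma\ge0$, let $\mathcal D(\bar\tau,\Sigma)$ be the class of such profiles with

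$$
\int_s^t\tau(u)\,du\le\bar\tau(t-s)+\Sigma\qquad\text{for all }s\le t.\tag{2}
$$

The form of (2) is borrowed from network calculus [16]. Sampling with period $2\bar\tau$ belongs to this class when $\Sigma\ge\bar\tau^2/2$. Monotonicity of $g$ gives

$$
\int_u^t\tau\ge\tfrac12(t-u)^2\qquad\text{whenever }g(t)\le u\le t.\tag{3}
$$

Hence every profile in the class satisfies $\tau\le\tau_m:=2\bar\tau+\sqrt{2\Sigma}$.

Put $\lambda=K_x+K_{x_o}$ and $\eta=K_xh+K_v+K_{v_o}$. Subtracting consecutive commands yields

$$
\ddot e_i(t)=\big[-\lambda e_i-\eta\dot e_i+K_xe_{i-1}+K_v\dot e_{i-1}\big](g(t))+f_i(t).\tag{4}
$$

Here $e_0=0$, $f_i=d_i-d_{i-1}$ for $i\ge2$, and $f_1=d_1-\dot v_0-(\eta-K_v)(v_0\circ g-v_o)$. We use $\eta>K_v>0$ and $\lambda>K_x>0$ as design coordinates, and call them the velocity and position gains.

Let $G_n(t,s)$ be the response of $(e_{n+1},\dot e_{n+1})$ at time $t$ to a unit impulse in $f_1$ at time $s$. It does not depend on $M>n$. We call the platoon **stable** if there are $C,\gamma>0$ and $\rho\in(0,1)$ such that

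$$
|G_n(t,s)|\le C\rho^n\mathrm e^{-\gamma(t-s)}\qquad\text{for all }n\ge0,\ t\ge s.\tag{5}
$$

It **amplifies exponentially** if $\sup_{n,t,s}\chi^{-n}|G_n(t,s)|=\infty$ for some $\chi>1$.

**Remark 1:** Condition (5) combines plant and string stability. Leader manoeuvres are attenuated geometrically along the string, and bounded forcing of all vehicles gives errors bounded independently of $M$. For a constant delay, the first component of $G_n$ has Laplace transform $\mathcal H^n/\Theta$, where

$$
\Theta(p)=p^2+(\eta p+\lambda)\mathrm e^{-\tau p},\qquad \mathcal H(p)=(K_vp+K_x)\mathrm e^{-\tau p}/\Theta(p).
$$

In that case (5) is equivalent to the two requirements of [1]: all roots of $\Theta$ have negative real part, and $|\mathcal H(j\omega)|<1$ for all $\omega$.

## III. Stability Analysis

### A. Equivalence of Delay and Sampling

For $a\in\mathbb C$, consider $\dot y(t)=-ay(g(t))$ for $t>s$, with $y(s)=1$. Write $\Phi(t,s;a)$ for the solution with history $1$ before $s$, and $Z(t,s;a)$ for the solution with history $0$.

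**Theorem 1:** *Let $g$ be nondecreasing and $s<t$. There are numbers $\mu_0,\mu_1,\dots\ge0$, depending on $g,s,t$ but not on $a$, such that*

$$
\Phi(t,s;a)=\mathrm e^{-\mu_0a}\prod_{k\ge1}(1-\mu_ka),\tag{6}
$$

$$
\sum_{k\ge0}\mu_k=t-s,\qquad \frac12\sum_{k\ge1}\mu_k^2=\int_s^t\min\{\tau(u),u-s\}\,du.\tag{7}
$$

*Moreover,*

$$
\max\big\{|\Phi(t,s;a)|,\ \mathrm e^{-1/2}|Z(t,s;a)|\big\}\le\exp\Big(|a|^2\int_s^t\tau-(t-s)\operatorname{Re}a\Big).\tag{8}
$$

*Proof:* See Appendix A.

**Remark 2:** Holding a fresh sample for a time $\mu$ multiplies $y$ by $1-\mu a$ and contributes $\mu^2/2$ to $\int\tau$. Therefore (6) is the response to holds of lengths $\mu_k$, together with delay-free feedback for a time $\mu_0$. The same pattern works for all gains.

**Corollary 1:** *Let $A$ be a complex square matrix and $\Sigma\ge\bar\tau^2/2$. The system $\dot y(t)=-Ay(g(t))$ is exponentially stable for every profile in $\mathcal D(\bar\tau,\Sigma)$ if and only if each eigenvalue $a$ of $A$ satisfies*

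$$
\delta(a):=\operatorname{Re}a-\bar\tau|a|^2>0.
$$

*For real $a>0$, the condition is $a\bar\tau<1$.*

*Proof:* By (2) and (8),

$$
|Z(t,s;a)|\le\sqrt{\mathrm e}\,\mathrm e^{|a|^2\Sigma}\,\mathrm e^{-\delta(a)(t-s)}.\tag{9}
$$

For sufficiency, triangularize $A$ and apply variation of constants to one component at a time. For necessity, sample with period $2\bar\tau$. The transition matrix is $I-2\bar\tau A$, and $|1-2\bar\tau a|^2=1-4\bar\tau\delta(a)$. ∎

In the limiting case $K_x=K_{x_o}=K_{v_o}=0$, which is the model of [2], the mean is decisive for each individual profile.

**Corollary 2:** *Let $\dot v_i(t)=K(v_{i-1}-v_i)(g(t))$ with $K>0$, $v_0\equiv v_o$ and $g(0)=0$, and fix $t>0$. Then*

$$
\sum_{i=1}^M(v_i(t)-v_o)^2\le\sum_{i=1}^M(v_i(0)-v_o)^2
$$

*holds for all $M$ and all initial velocities if and only if $\frac Kt\int_0^t\tau\le\frac12$.*

*Proof:* The solution matrix is lower triangular Toeplitz with symbol $\Phi(t,0;a)$, where $a=K(1-\zeta)$. The supremum of its norm over $M$ is the maximum modulus of the symbol on $|\zeta|=1$. On that circle $|a|^2=2K\operatorname{Re}a$, so (8) gives sufficiency. For $\zeta=\mathrm e^{j\vartheta}$ with $\vartheta\to0$, (6) and (7) give

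$$
\ln|\Phi|=K\vartheta^2\Big(K\int_0^t\tau-\frac t2\Big)+O(|\vartheta|^3),
$$

which proves necessity. ∎

### B. Plant and String Stability

We return to the full law (1). Put $a_\pm=\eta\pm K_v$ and $b_\pm=\lambda\pm K_x$.

**Theorem 2:** *(i) The platoon is stable for every profile in $\mathcal D(\bar\tau,\Sigma)$, with constants in (5) independent of the profile, if*

$$
(\eta+K_v)\bar\tau<1\quad\text{and}\quad
\Omega:=\sqrt{\mathrm e}\,\Big(\max_\pm\frac{b_\pm}{a_\pm}\Big)\Big(\max_\pm\frac{\mathrm e^{a_\pm^2\Sigma}}{a_\pm(1-\bar\tau a_\pm)}\Big)<1.\tag{10}
$$

*(ii) If $(\eta+K_v)\bar\tau\ge1$, the platoon is not stable under sampling with period $2\bar\tau$, whatever the position gains. If the inequality is strict, it amplifies exponentially.*

*Proof:* See Appendix B.

**Remark 3:** Since $b_\pm<2\lambda$, the second condition in (10) holds for all small $\lambda$. Hence, for $\Sigma\ge\bar\tau^2/2$, position gains that work for the whole class exist **if and only if** $(\eta+K_v)\bar\tau<1$. This threshold does not depend on $\Sigma$.

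For comparison, the constant-delay region of [1] is $\eta\tau\le1/2$ and $\lambda\le K_vK_{v_o}$. Our limit $1/(\eta+K_v)$ on the mean delay exceeds its limit $1/(2\eta)$ on the constant delay. Our condition on the position gains can be stricter.

### C. Effects of Bursts on the Position Gains

The exponential dependence on $\Sigma$ in (10) is unavoidable, although the exponent there is not the best one. Fix $\eta$, $K_v$, $\bar\tau$ and the ratio $K_x/\lambda\in(0,1)$. Let $\lambda^*(\Sigma)$ be the supremum of those $\lambda_0$ for which every $\lambda\in(0,\lambda_0)$ gives stability throughout $\mathcal D(\bar\tau,\Sigma)$.

**Theorem 3:** *Suppose $a_+\bar\tau<1$, and let*

$$
\kappa=\max_{\mu\ge2/a_+}\frac{\ln(a_+\mu-1)}{\mu^2/2-\bar\tau\mu}.\tag{11}
$$

*There are $C_1,C_2>0$ such that, for all large $\Sigma$,*

$$
C_1\Sigma^{-3/4}\mathrm e^{-\kappa\Sigma/2}\le\lambda^*(\Sigma)\le C_2\Sigma^{1/2}\mathrm e^{-\kappa\Sigma/2}.\tag{12}
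$$

*When $\lambda$ equals the upper bound, some periodic profile in $\mathcal D(\bar\tau,\Sigma)$ makes the platoon amplify exponentially.*

*Proof:* See Appendix C.

**Remark 4:** One therefore cannot simply substitute the mean delay into the region of [1]. If $\eta\bar\tau\le1/2$, the unstable gains of Theorem 3 lie in that region for large $\Sigma$. A burst excites the fast velocity mode, and the slow position mode retains part of the excitation until the next burst.

## IV. Handover Frequency and Platoon Velocity

### A. Simultaneous Handover

Suppose the latency is $\tau_0$ and the $k$th handover freezes all commands during $[t_k,t_k+L)$, where $t_{k+1}-t_k\ge1/f_{\rm ho}\ge L$. Then $\tau(t)=\tau_0+t-t_k$ during that interruption, and $\tau(t)=\tau_0$ between interruptions.

**Corollary 3:** *The platoon is stable under every such schedule if*

$$
f_{\rm ho}<\frac2{L^2}\Big(\frac1{\eta+K_v}-\tau_0\Big)\tag{13}
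$$

*and $\Omega<1$ for $\bar\tau=\tau_0+f_{\rm ho}L^2/2$ and $\Sigma=L^2/2$.*

*Proof:* We have

$$
\int_s^t(\tau-\tau_0)=\int_0^Lu\,\#\{k:t_k+u\in[s,t]\}\,du\le\big(f_{\rm ho}(t-s)+1\big)\frac{L^2}2.
$$

Thus (2) holds, and Theorem 2 applies. ∎

**Remark 5:** Let $\ell^0_{\rm th}$ be the longitudinal range of an RSU. By [1, Sec. IV], the platoon stays in its coverage for at least $1/f_{\rm ho}$ when $v_o\le(2\ell^0_{\rm th}-Ml)/(Mh+1/f_{\rm ho})$. Corollary 3 supplies values of $f_{\rm ho}$ for this bound that guarantee stability.

### B. Sequential Handover

Now let $\tau_0=0$, and let follower $i$ be interrupted only once, during $[(i-1)\Delta,(i-1)\Delta+L)$. Each follower's own profile lies in $\mathcal D(\bar\tau,L^2/2)$ for every $\bar\tau>0$. For $\Delta=0$ and small $\lambda$, Theorem 2 gives stability.

**Theorem 4:** *Fix $\eta>K_v>0$ and $L$ with*

$$
\eta L>3+\frac{\mathrm e\,\eta}{K_v}+\frac{K_v}{\mathrm e\,\eta}.\tag{14}
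$$

*There are $\Delta\in(L,L+1/\eta)$ and $\lambda_0>0$ such that the following holds whenever $0<K_x<\lambda<\lambda_0$. If the platoon starts in formation, $v_0\equiv v_o$, and the only disturbance is $d_1=1$ on $[0,L)$, then*

$$
\limsup_{i\to\infty}\big|u_i((i-1)\Delta)\big|^{1/i}>1.
$$

*Proof:* See Appendix D.

## V. Numerical Results

The values below are direct evaluations of the formulas. We use parameters from [1]: $h=0.2$ s and $[K_v,K_{v_o},K_x,K_{x_o}]=[0.75,0.75,0.249,0.228]$. The region of [1] certifies these gains for constant delays up to $0.32$ s.

Table I considers simultaneous handovers with $\tau_0=0.1$ s and $f_{\rm ho}=0.1\ \mathrm{s}^{-1}$. Its last column is the gain at $2$ rad/s for a constant delay equal to the peak.

**Table I.** Evaluation of Corollary 3.

| $L$ (s) | Mean delay (s) | Peak delay (s) | $\Omega$ | $\lvert\mathcal H(2j)\rvert$ at the peak |
|---|---|---|---|---|
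| 0.50 | 0.113 | 0.60 | 0.77 | 1.31 |
| 0.60 | 0.118 | 0.70 | 0.81 | 1.76 |
| 0.65 | 0.121 | 0.75 | 0.96 | 1.67 |

All three schedules are certified for every platoon size. No criterion using only the peak delay can certify them, because a constant delay of that size is string unstable.

For the same $\eta$ and $K_v$, condition (14) requires $L$ above about $5.7$ s. Theorem 4 shows that the common-delay hypothesis cannot be dropped, but it makes no claim about short sequential interruptions.

## VI. Conclusions

For the linear V2I platoon with a common in-order delay, the worst-case limit on the velocity gains is set by the mean delay, and periodic sampling attains it. Bursts restrict only the position gains, at the exponential rate given by Theorem 3. These facts link the handover frequency to stability, and they give a control-theoretic reason for serving all vehicles at the same instant.

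## Appendix A: Proof of Theorem 1

Put $T=t-s$ and $\tilde g=\max\{s,g\}$, so that $\Phi(u)=1-a\int_s^u\Phi\circ\tilde g$. For $n\ge1$, set $\varepsilon=T/n$ and $m(k)=\lfloor(\tilde g(s+k\varepsilon)-s)/\varepsilon\rfloor$. Then $m$ is nondecreasing and $0\le m(k)\le k$. Define polynomials in $a$ by

$$
F_0=1,\qquad F_{k+1}=F_k-\varepsilon aF_{m(k)}.\tag{A.1}
$$

*Real zeros.* These are independence polynomials of proper interval graphs, evaluated at $-\varepsilon a$. That their zeros are real is a special case of the Chudnovsky–Seymour theorem for claw-free graphs [13]. We include a direct proof.

Suppose $\alpha=\arg(-a)\in(0,\pi)$. We show by induction that the $F_k$ are nonzero and have arguments $0=\theta_0\le\theta_1\le\cdots$ with $\theta_k-\theta_{m(k)}<\alpha$. This is clear for $k=0$.

The two summands in (A.1) have arguments $\theta_k$ and $\theta_{m(k)}+\alpha$. The second exceeds the first by an amount in $(0,\alpha]$. Their sum is therefore nonzero and has an argument $\theta_{k+1}$ strictly between them. Since $m$ is nondecreasing,

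$$
\theta_{k+1}-\theta_{m(k+1)}\le\theta_{k+1}-\theta_{m(k)}<\alpha,
$$

which completes the induction.

Conjugation covers the other half-plane, and $F_k\ge1$ for real $a\le0$. Hence $F_n=\prod_k(1-\mu_{n,k}a)$, with $\mu_{n,1}\ge\mu_{n,2}\ge\dots\ge0$ and $\sum_k\mu_{n,k}=-F_n'(0)=T$.

*Passage to the limit.* The linear interpolant $\Phi_n$ of the $F_k$ satisfies $\Phi_n(u)=1-a\int_s^u\Phi_n\circ g_n$, where $g_n=s+\varepsilon m(k)$ on $[s+k\varepsilon,s+(k+1)\varepsilon)$. We have $s\le g_n(u)\le u$. Also $g_n\to\tilde g$ at every continuity point of $\tilde g$, hence almost everywhere. Gronwall's inequality gives

$$
\sup_{[s,t]}|\Phi_n-\Phi|\le|a|\mathrm e^{|a|T}\int_s^t|\Phi\circ g_n-\Phi\circ\tilde g|\longrightarrow0.
$$

We now use the classical Laguerre–Pólya argument [14]. Pass to a subsequence along which $\mu_{n,k}\to\mu_k$ for every $k\ge1$, and set $\mu_0=T-\sum_{k\ge1}\mu_k\ge0$. Since $\mu_{n,k}\le T/k$, for $J>2|a|T$ we have

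$$
\prod_{k>J}(1-\mu_{n,k}a)=\exp\Big(-a\Big(T-\sum_{k\le J}\mu_{n,k}\Big)+O(|a|^2T^2/J)\Big),
$$

uniformly in $n$. Letting $n\to\infty$ and then $J\to\infty$ proves (6) and the first identity in (7).

Picard iteration gives $\Phi=1-aT+a^2\int_s^t(\tilde g-s)+O(a^3)$. Since $u-\tilde g(u)=\min\{\tau(u),u-s\}$,

$$
\ln\Phi=-aT-a^2\int_s^t\min\{\tau(u),u-s\}\,du+O(a^3).
$$

Comparison with (6) proves the second identity in (7).

*The bounds.* From $1+x\le\mathrm e^x$ we get

$$
\ln|1-\mu a|\le\tfrac12\mu^2|a|^2-\mu\operatorname{Re}a.\tag{A.2}
$$

Summing over the factors of (6) proves (8) for $\Phi$.

Let $D$ be the length of the initial segment $\{u\in[s,t]:g(u)<s\}$. On it $Z=1$ and $\tau(u)\ge u-s$, and after it $g\ge s$. Therefore

$$
Z(t,s;a)=\Phi(t,s+D;a),\qquad\int_s^{s+D}\tau\ge D^2/2.\tag{A.3}
$$

The exponent in (8) thus increases by at most $D\operatorname{Re}a-|a|^2D^2/2\le1/2$. ∎

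## Appendix B: Proof of Theorem 2

For $\zeta\in\mathbb C$, consider

$$
\ddot z(t)=-a\dot z(g(t))-bz(g(t)),\qquad a=\eta-K_v\zeta,\quad b=\lambda-K_x\zeta.\tag{B.1}
$$

Its impulse response vanishes before $s$ and has $z(s)=0$, $\dot z(s)=1$. The Picard series shows that this response is entire in $\zeta$. Matching powers of $\zeta$ with (4) gives $(z,\dot z)=\sum_n\zeta^nG_n(t,s)$. We use two consequences.

- **(F1)** If $|z|+|\dot z|\le C\mathrm e^{-\gamma(t-s)}$ on a circle $|\zeta|=R>1$, then Cauchy's estimate gives (5) with $\rho=1/R$.
- **(F2)** Any solution of (B.1), multiplied by a smooth cutoff vanishing near its starting time, is the response from rest to a bounded input of finite duration. Hence a nondecaying solution at $\zeta=-1$ rules out stability. An unbounded solution at some $|\zeta|<1$ implies exponential amplification.

*Part (i).* Choose $R>1$ such that $RK_v<\eta$, $RK_x<\lambda$, and (10) still holds with $RK_v,RK_x$ in place of $K_v,K_x$. Let $\zeta=R\mathrm e^{j\vartheta}$ and $c=b/a$.

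Both $|a|^2$ and $\delta(a)$ are affine in $\cos\vartheta$. So $\delta(a)>0$ on the whole circle, and $\Gamma(a)=\sqrt{\mathrm e}\,\mathrm e^{|a|^2\Sigma}/\delta(a)$ is log-convex in $\cos\vartheta$. Its maximum is therefore attained at $\zeta=\pm R$.

The real Möbius map $\zeta\mapsto a/b$ sends the circle to a point or to a circle symmetric about the real axis. So $\operatorname{Re}(1/c)$ is smallest at $\zeta=\pm R$, where it is positive. By (10), on the whole circle,

$$
\operatorname{Re}c>0,\qquad\Gamma(a)\frac{|c|^2}{\operatorname{Re}c}<1.\tag{B.2}
$$

For the impulse response, $y=\dot z+cz$ satisfies $\dot y=-a\,y\circ g+c\dot z$. Hence

$$
y(t)=Z(t,s;a)+c\int_s^tZ(t,u;a)\dot z(u)\,du,\qquad z(t)=\int_s^t\mathrm e^{-c(t-u)}y(u)\,du.\tag{B.3}
$$

Let $\|\cdot\|$ be the $L^2[s,T]$ norm after multiplication by $\mathrm e^{\gamma(t-s)}$, for small $\gamma>0$. The map $y\mapsto\dot z$ has transfer function $p/(p+c)$, and $\sup_\omega|j\omega/(j\omega+c)|=|c|/\operatorname{Re}c$. Applying this identity with $c-\gamma$ in place of $c$ gives

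$$
\|\dot z\|\le\frac{|c-\gamma|+\gamma}{\operatorname{Re}c-\gamma}\,\|y\|.
$$

By (9) and Young's inequality,

$$
\|y\|\le C+\frac{\Gamma(a)\delta(a)}{\delta(a)-\gamma}\,|c|\,\|\dot z\|.
$$

By (B.2) and compactness, the product of the two gains is uniformly below $1$ for some $\gamma>0$. Thus $\|y\|$ and $\|\dot z\|$ are bounded independently of $s$, $T$, $\zeta$ and the profile. Cauchy–Schwarz in (B.3) then gives $|y|+|z|\le C\mathrm e^{-\gamma(t-s)}$. Since $\dot z=y-cz$, (F1) applies.

*Part (ii).* A hold of length $\mu$ acts on $(z,\dot z)$ by

$$
P=\begin{pmatrix}1-b\mu^2/2&\mu-a\mu^2/2\\-b\mu&1-a\mu\end{pmatrix},\qquad\det(I+P)=4-2a\mu.\tag{B.4}
$$

For $\mu=2\bar\tau$ and $\zeta=-1$, this determinant is nonpositive, so $P$ has a real eigenvalue at most $-1$. If $a_+\bar\tau>1$, it has an eigenvalue below $-1$ also for real $\zeta$ slightly above $-1$. Both claims follow from (F2). ∎

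## Appendix C: Proof of Theorem 3

Here $C$ denotes positive constants depending only on $\eta$, $K_v$, $\bar\tau$ and $K_x/\lambda$. We assume $\Sigma\ge1$.

### 1) Lower bound

Fix $R_0>1$ with $R_0K_v<\eta$, $R_0K_x<\lambda$ and $(\eta+R_0K_v)\bar\tau<1$. For $|\zeta|\le R_0$, the arguments of Appendix B give $\delta(a)\ge\delta_0>0$ and $|a|\bar\tau<1$. They also show that $c/\lambda$ lies in a fixed compact subset of the open right half-plane.

Let $\kappa_R$ be (11) with $\eta+RK_v$ in place of $a_+$. By continuity, we can choose $R\in(1,R_0]$ with $\kappa_R\Sigma\le\kappa\Sigma+1$. Take $|\zeta|=R$.

*A sharper kernel bound.* Put $\kappa_a=\min\{\kappa_R,|a|^2\}$. For all $\mu\ge0$,

$$
\ln|1-\mu a|\le\kappa_a(\mu^2/2-\bar\tau\mu).\tag{C.1}
$$

Indeed, (A.2) and $\delta(a)>0$ give this inequality with $|a|^2$ in place of $\kappa_a$. That suffices if $\kappa_a=|a|^2$ or $\mu\le2\bar\tau$. In the remaining case, use the definition of $\kappa_R$ and

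$$
|1-\mu a|\le|1-\mu\eta|+\mu RK_v\le\max\{1,(\eta+RK_v)\mu-1\}.
$$

Since also $\operatorname{Re}a\ge\kappa_a\bar\tau$, Theorem 1 gives $\ln|\Phi|\le\kappa_a\int_s^t(\tau-\bar\tau)$. By (A.3), the same bound holds for $\ln|Z|$ after adding $\kappa_a\bar\tau^2/2\le1/2$. Average this bound and the logarithm of (8), with weights $1-1/\Sigma$ and $1/\Sigma$:

$$
\ln|Z(t,s;a)|\le\frac12+\beta\int_s^t(\tau-\bar\tau)-\frac{\delta_0(t-s)}\Sigma,
$$

where $0<\beta\le|a|^2$ and $\beta\Sigma\le\kappa\Sigma+C$. Define

$$
V(t)=\exp\Big(\beta\sup_{u\le t}\int_u^t(\tau-\bar\tau)\Big).
$$

Then $1\le V\le\Lambda:=\mathrm e^{\beta\Sigma}\le C\mathrm e^{\kappa\Sigma}$, and $V(t)/V(u)\ge\exp(\beta\int_u^t(\tau-\bar\tau))$ for $u\le t$. It follows that

$$
|Z(t,u;a)|\le\sqrt{\mathrm e}\,\frac{V(t)}{V(u)}\,\mathrm e^{-\delta_0(t-u)/\Sigma}\qquad(u\le t)\tag{C.2}
$$

and, by (3),

$$
V(u)\le\sqrt{\mathrm e}\,V(t)\qquad(g(t)\le u\le t).\tag{C.3}
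$$

*Closing the loop.* For the impulse response, put $w=\dot z$, $y=w+cz$ and $\xi=y-(c/a)w$. Substitution in (B.1) gives

$$
\dot w=-a\,\xi\circ g-c\,w\circ g,\qquad
\dot\xi=-a\,\xi\circ g+\psi,\qquad
\psi=c(w-w\circ g)-\frac ca\dot w.\tag{C.4}
$$

Take $\gamma>0$ no larger than $\delta_0/(2\Sigma)$, $1/\tau_m$ and $\min_\zeta\operatorname{Re}c/2$. Now let $\|\cdot\|$ be the supremum on $[s,T]$ after multiplication by $\mathrm e^{\gamma(t-s)}$, and set $N=\|\xi/V\|$.

The second formula in (B.3) gives $\|w\|\le C\|y\|\le C\|\xi\|+C\lambda\|w\|$. For small $\lambda$, this yields $\|w\|\le C\Lambda N$. Then (C.3) and (C.4) give $\|\dot w/V\|\le C(1+\lambda\Lambda)N$. Next,

$$
w(t)-w(g(t))=\int_{\max\{s,g(t)\}}^t\dot w+\mathbf 1_{\{g(t)<s\}}.
$$

Using (C.3) again, together with $\tau_m\le C\sqrt\Sigma$, we obtain

$$
\|\psi/V\|\le C\lambda\big(1+\sqrt\Sigma\,(1+\lambda\Lambda)N\big).
$$

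Variation of constants for $\xi$, with the kernel bound (C.2), now gives

$$
N\le C+C\Sigma\|\psi/V\|\le C(1+\lambda\Sigma)+C\lambda\Sigma^{3/2}(1+\lambda\Lambda)N.
$$

If $\lambda\le C_1\Sigma^{-3/4}\mathrm e^{-\kappa\Sigma/2}$ with $C_1$ small, the last coefficient of $N$ is at most $1/2$. Thus $N$ is bounded independently of $s$, $T$ and $\zeta$. Consequently $\xi$, $w$, $y$ and $z=(y-w)/c$ decay at rate $\gamma$, and (F1) proves stability.

### 2) Upper bound

*The profile.* Let $\mu$ attain the maximum in (11), and put $E=\mu^2/2-\bar\tau\mu>0$, so that $a_+\mu-1=\mathrm e^{\kappa E}$. Let $n$ be the largest odd integer with $nE+\bar\tau^2/2\le\Sigma$.

One period consists of $n$ holds of length $\mu$, followed by zero delay for a time $T=nE/\bar\tau$. The primitive of $\tau-\bar\tau$ is periodic and ranges over $[-\bar\tau^2/2,nE]$. Hence the profile lies in $\mathcal D(\bar\tau,\Sigma)$.

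Take $\zeta=-1$, so that $a=a_+$ and $b=b_+$. The transition matrix over one period is $B=\mathrm e^{TA}P^n$, with $P$ as in (B.4) and

$$
A=\begin{pmatrix}0&1\\-b&-a\end{pmatrix}.
$$

As $b\to0$, the eigenvalues of $A$ are $\alpha_1=O(b)$ and $\alpha_2=-a+O(b)$. Those of $P$ are $p_1=1+O(b)$ and $p_2=1-a\mu+O(b)$. All four are real.

*Coupling of the modes.* Write $P=p_2I+(p_1-p_2)\Pi$, where $\Pi$ is a rank-one projector. In the eigenbasis of $A$, denote the diagonal entries of $\Pi$ by $1-\epsilon$ and $\epsilon$. Its off-diagonal entries then have product $\epsilon(1-\epsilon)$.

At $b=0$, the eigenvectors for $\alpha_1$ and $p_1$ both equal $(1,0)^{\mathsf T}$, so $\epsilon\to0$ as $b\to0$. Direct multiplication gives

$$
AP-PA=\frac{\mu^2}2\begin{pmatrix}-ab&b-a^2\\b^2&ab\end{pmatrix}.
$$

Computing its determinant in both bases yields

$$
\epsilon(1-\epsilon)(\alpha_1-\alpha_2)^2(p_1-p_2)^2=-\mu^4b^3/4.
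$$

Therefore $\epsilon=-(1+o(1))\mu^2b^3/(4a^4)$. From $P^n=p_2^nI+(p_1^n-p_2^n)\Pi$, we obtain

$$
\det(I-B)=(1-\mathrm e^{\alpha_1T}p_1^n)(1-\mathrm e^{\alpha_2T}p_2^n)+\epsilon(\mathrm e^{\alpha_1T}-\mathrm e^{\alpha_2T})(p_1^n-p_2^n).\tag{C.5}
$$

*Instability.* Set $\lambda=C_2\Sigma^{1/2}\mathrm e^{-\kappa\Sigma/2}$ and let $\Sigma\to\infty$. Then $n$ and $T$ are of order $\Sigma$, and $b\Sigma\to0$. So $\mathrm e^{\alpha_1T}$ and $p_1^n$ are $1+O(b\Sigma)$, while $\mathrm e^{\alpha_2T}\to0$. Since $n$ is odd,

$$
p_2^n=-(1+o(1))\mathrm e^{\kappa nE}\le-\mathrm e^{\kappa\Sigma}/C.
$$

By (A.2), $\kappa\le a^2<a/\bar\tau$, so $\mathrm e^{\alpha_2T}p_2^n\to0$. For large $\Sigma$, (C.5) now gives

$$
\det(I-B)\le Cb\Sigma-b^3\mathrm e^{\kappa\Sigma}/C.
$$

This is negative if $C_2$ is chosen large enough. Hence $B$ has a real eigenvalue above $1$. The same holds for real $\zeta$ slightly above $-1$, and (F2) completes the proof. ∎

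## Appendix D: Proof of Theorem 4

Rescale time so that $\eta=1$, and write $K=K_v<1$. By linearity, we may keep the disturbance amplitude equal to $1$. Let $\tilde x_i,\tilde v_i$ be the deviations from the cruising formation, which vanish for $t\le0$ and for $i=0$. Then

$$
q_i=-\tilde v_i+K\tilde v_{i-1}-\lambda\tilde x_i+K_x\tilde x_{i-1}.
$$

*A renewal equation.* Let $U_m$ be the acceleration of follower $m+1$ during its interruption. Thus $U_0=1$, and $U_m=q_{m+1}(m\Delta)$ for $m\ge1$.

Consider an auxiliary motion in which follower $1$ has acceleration $1$ during its interruption and every other follower has acceleration $0$ during its own. Let $\varphi_m$ be the value of $q_{m+1}(m\Delta)$ in this motion, and put $\varphi(\zeta)=\sum_{m\ge1}\varphi_m\zeta^m$. Linearity and invariance under $(i,t)\mapsto(i+1,t+\Delta)$ give $U_m=\sum_{k=1}^m\varphi_kU_{m-k}$ for $m\ge1$. Hence

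$$
\sum_{m\ge0}U_m\zeta^m=\frac1{1-\varphi(\zeta)}.\tag{D.1}
$$

In the auxiliary motion, let $N(t)=\max_{i\le M}\max\{|\tilde v_i|,\sqrt\lambda\,|\tilde x_i|\}$. Since $K<1$, its upper right derivative is at most $2\sqrt\lambda N+\mathbf 1_{[0,L)}$. Consequently $|\varphi_m|\le4L\mathrm e^{2\sqrt\lambda m\Delta}$ for $\lambda\le1$. For fixed $|\zeta|<1$, the series $\varphi(\zeta)$ therefore converges for small $\lambda$ and is continuous at $\lambda=K_x=0$.

It suffices to find $\Delta$ and $\zeta\in(-1,0)$ with $\varphi(\zeta)>1$ at $\lambda=K_x=0$. Then, for small $\lambda$, the function $1-\varphi$ vanishes somewhere in $(\zeta,0)$. The series (D.1) thus has radius of convergence below $1$, which is the claim.

*Evaluation at $\lambda=K_x=0$.* By (14), we can choose $\zeta\in(-1,0)$ so that $\alpha=K|\zeta|/\mathrm e$ satisfies

$$
\alpha(L-1)>(1+\alpha)^2.\tag{D.2}
$$

Let $\sigma>1$ solve $(\sigma-1)\mathrm e^{\sigma L}=\alpha$, and set $\Delta=L+1/\sigma$. Then $K\zeta\mathrm e^{-\sigma\Delta}=1-\sigma$.

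For the auxiliary motion, define $W(t)=\sum_{m\ge0}\zeta^m\tilde v_{m+1}(t+m\Delta)$. This function is bounded and Lipschitz on $\mathbb R$. It satisfies $\dot W=1$ on $(0,L)$ and

$$
\dot W(t)=-W(t)+K\zeta W(t+\Delta)\qquad\text{for }t\notin[0,L].\tag{D.3}
$$

Moreover, $\varphi(\zeta)=K\zeta W(\Delta)-W(0)=\dot W(0^-)$.

Put $X=W(L)$. On $[L,\infty)$, both $W$ and $X\mathrm e^{-\sigma(t-L)}$ are bounded solutions of (D.3) with the same value at $L$. By variation of constants, the supremum of their difference is at most $K|\zeta|<1$ times itself, so they coincide. Since $W(0)=X-L$,

$$
\varphi(\zeta)-1=L-1-(1+\alpha)X.\tag{D.4}
$$

For $t<0$, (D.3) shows that

$$
\mathrm e^{\sigma t}W(t)+(\sigma-1)\int_t^{t+\Delta}\mathrm e^{\sigma u}W(u)\,du
$$

is constant. Its limit at $-\infty$ is zero, so $W(t)=(1-\sigma)\int_0^\Delta\mathrm e^{\sigma u}W(t+u)\,du$ for $t\le0$. Differentiating at $0^-$ gives

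$$
\varphi(\zeta)=(1-\sigma)\Big(\frac{\mathrm e^{\sigma L}-1}\sigma-X\mathrm e^{\sigma L}\Big)=1+\alpha X-\frac{1+\alpha}\sigma.\tag{D.5}
$$

Eliminating $X$ between (D.4) and (D.5) yields

$$
(1+2\alpha)(\varphi(\zeta)-1)=\alpha(L-1)-\frac{(1+\alpha)^2}\sigma.
$$

The right side is positive by (D.2) and $\sigma>1$. ∎

## References

[1] L. Wang, Y. Duan, Y. Lai, S. Mu, and X. Li, "V2I-based platooning design with delay awareness," arXiv:2012.03243, 2020.

[2] R. E. Chandler, R. Herman, and E. W. Montroll, "Traffic dynamics: Studies in car following," *Oper. Res.*, vol. 6, no. 2, pp. 165–184, 1958.

[3] S. Öncü, J. Ploeg, N. van de Wouw, and H. Nijmeijer, "Cooperative adaptive cruise control: Network-aware analysis of string stability," *IEEE Trans. Intell. Transp. Syst.*, vol. 15, no. 4, pp. 1527–1537, 2014.

[4] V. S. Dolk, J. Ploeg, and W. P. M. H. Heemels, "Event-triggered control for string-stable vehicle platooning," *IEEE Trans. Intell. Transp. Syst.*, vol. 18, no. 12, pp. 3486–3500, 2017.

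[5] W. B. Qin, M. M. Gomez, and G. Orosz, "Stability and frequency response under stochastic communication delays with applications to connected cruise control design," *IEEE Trans. Intell. Transp. Syst.*, vol. 18, no. 2, 2017.

[6] F. Aguilera, V. Jaque, A. A. Peters, and A. I. Maass, "Expected string stability of human-led vehicle platoons under stochastic communication delays," arXiv:2606.06406, 2026.

[7] J. I. Stavroulakis and E. Braverman, "Stability and oscillation of linear delay differential equations," arXiv:2012.10726, 2020.

[8] L. Berezansky, E. Braverman, and A. Domoshnitsky, "On exponential stability of linear and nonlinear delay differential equations: A review and new results," arXiv:2601.03454, 2026.

[9] S. Bernard and F. Crauste, "Optimal linear stability condition for scalar differential equations with distributed delay," arXiv:1405.7333, 2014.

[10] W. Michiels, V. Van Assche, and S.-I. Niculescu, "Stabilization of time-delay systems with a controlled time-varying delay and applications," *IEEE Trans. Autom. Control*, vol. 50, pp. 493–504, 2005.

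[11] R. Katz, E. Fridman, and F. Mazenc, "Averaging-based ISS analysis of systems with rapidly varying periodic delays," preprint.

[12] F. Mazenc, M. Malisoff, and S.-I. Niculescu, "Stability and control design for time-varying systems with time-varying delays using a trajectory-based approach," *SIAM J. Control Optim.*, vol. 55, no. 1, 2017.

[13] M. Chudnovsky and P. Seymour, "The roots of the independence polynomial of a clawfree graph," *J. Combin. Theory Ser. B*, vol. 97, no. 3, pp. 350–357, 2007.

[14] B. Ya. Levin, *Distribution of Zeros of Entire Functions*. Providence, RI: Amer. Math. Soc., 1980, ch. VIII.

[15] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[16] R. L. Cruz, "A calculus for network delay, Part I: Network elements in isolation," *IEEE Trans. Inf. Theory*, vol. 37, no. 1, pp. 114–131, 1991.
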